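# A Constant Competitive Algorithm for Generalized Min-Sum Set Cover with Hidden Requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

In *generalized min-sum set cover*, the elements of a universe are picked one by one, a set $S$ is covered once $K(S)$ of its elements have been picked, and the total cover time is to be minimized. The known constant factor algorithms all round a linear program built from the requirements $K(S)$. We ask what can be done when the requirements are hidden, and the algorithm is only told after each pick which sets have become covered.

We show that a deterministic combinatorial rule, adapted from Phragmén's voting method, is $12.61$-competitive in this model. The ordering it produces is also within a factor $(p+1)^{1+1/p}+8.61$ of the optimum in the $\ell_p$ norm of the cover times, for all real $p\ge 1$ at once. Unless P=NP, no polynomial time algorithm achieves a constant smaller than $(p+1)^{1+1/p}$, even when it knows both $p$ and the requirements. So hiding the requirements raises the best polynomial time ratio by at most an additive constant, uniformly in $p$.

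## 1 Introduction

An instance of *generalized min-sum set cover* (GenMSSC) consists of a universe $U$ of $n$ elements, a collection $\mathcal S$ of $m$ subsets (repetitions allowed), and a requirement $K(S)\in\{1,\dots,|S|\}$ for each set. In an ordering of $U$, the *cover time* $\mathrm{Cov}(S)$ is the position of the $K(S)$-th element of $S$. We want to minimize $\sum_S \mathrm{Cov}(S)$. The case $K\equiv1$ is min-sum set cover, where the greedy algorithm has ratio 4 and any smaller constant is NP-hard to achieve [FLT04]. For general requirements, Bansal, Gupta and Krishnaswamy [BGK10] obtained the first constant factor by rounding an LP with knapsack cover inequalities. Sheng, Xu and Zhang [SXZ27] recently reached the factor 4 with the same LP.

Azar, Gamzu and Yin [AGY09] introduced the problem to model the ranking of search results. A set lists the results that interest a user, and $K(S)$ is the number she needs to see. A system may well know the interests of its users and still learn that a user has seen enough only when she leaves. This suggests the problem of *GenMSSC with hidden requirements*. The algorithm is given $U$ and $\mathcal S$ but not $K$, and after each pick it is told which sets have just been covered. It is *$\rho$-competitive* if its cost is always at most $\rho$ times that of the best ordering for the true requirements. To our knowledge this problem has not been considered before.

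**Theorem 1.1.** *GenMSSC with hidden requirements has a deterministic polynomial time algorithm with competitive ratio at most $9+\sqrt{13}<12.61$.*

The algorithm is as follows. Every uncovered set earns money at unit rate. As soon as the sets containing some element jointly hold one unit, they spend it all to buy that element. No parameter refers to the objective, and the resulting ordering turns out to be good for many objectives at once. Write $\delta_p=(p+1)^{1+1/p}$, and let $g_p>1$ be the solution of $g-1/g=1+2/p$.

**Theorem 1.2.** *Let $\mathrm{Cov}$ be the vector of cover times produced by this algorithm, and $\mathrm{Cov}^*$ that of any other ordering.*

*(a) For every real $p\ge1$, we have $\|\mathrm{Cov}\|_p\le\rho_p\|\mathrm{Cov}^*\|_p$, where*
$$\rho_p=\delta_p+(p+1)^{1/p}(1+g_p).$$
*The difference $\rho_p-\delta_p$ is always below $8.61$, and it decreases to $(3+\sqrt5)/2<2.62$ as $p\to\infty$.*

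*(b) For $m\ge3$ and every symmetric norm, $\|\mathrm{Cov}\|\le(\ln m+\ln\ln m+O(1))\,\|\mathrm{Cov}^*\|$.*

A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Theorem 1.1 is the case $p=1$ of part (a).

Even for $K\equiv1$, it is NP-hard to approximate the $\ell_p$ norm within $\delta_p-\epsilon$ [BBFT21, Theorem 4] or the $\ell_\infty$ norm within $(1-\epsilon)\ln m$ [DS14], for any fixed $p\ge1$ and $\epsilon>0$. Hence, unless P=NP, part (a) is optimal up to an additive constant for every $p$, and part (b) has the optimal leading term. We know of no earlier proof of these simultaneous guarantees even when the general requirements are given. Nor do we know of an earlier constant factor algorithm for GenMSSC that solves no relaxation. For the sum objective with known requirements, the factor 4 of [SXZ27] remains better than ours.

### 1.1 Related Work

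Azar et al. [AGY09] gave an $O(\log r)$-approximation for GenMSSC, where $r$ is the largest set size, using a greedy algorithm based on harmonic interpolation. Bansal et al. [BGK10] showed that the ratio of this algorithm is unbounded, and obtained the factor 485. This was lowered to 28 [SW11], 12.4 [ISZ14], 4.642 [BBFT21], 4.509 [BZ26] and finally 4 [SXZ27], always by LP rounding.

For $K\equiv1$, Golovin et al. [GGKT08] studied the greedy algorithm under all norms, and [BBFT21] showed that it attains $\delta_p$ for every $p$. Our algorithm coincides with greedy in this case. For the $\ell_\infty$ norm alone, the classical greedy algorithm for multicover [Dob82] already has ratio $1+\ln m$ without looking at $K$. Other models of uncertainty hide the identity of a user drawn from a known distribution [NKN20], or reveal the sets online [FKK+20].

**Non-clairvoyant Scheduling:** When the sets are large and disjoint, our problem is to schedule jobs of unknown lengths on one machine, for which round robin has the optimal ratio 2 [MPT94]. Constant ratios are also known under precedence constraints [GGKS19] and for scheduling over a packing polytope [IKM18], where proportional fairness is 4-competitive [JLZ26]. In the polytope model a vector of processing rates can be used fractionally and for as long as one likes. An element of $U$ is indivisible and can be used only once.

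**Committee Elections:** Think of the sets as voters who approve of their elements. If no voter ever left, our algorithm would be Phragmén's sequential rule (see [BFJL17]). It also resembles Longest Wait First in broadcast scheduling [EP05]. A committee is *stable* if no group of voters strictly prefers another committee whose size is at most the group's proportional share. Approximately stable committees were obtained in [JMW20, GSV25]. Becker, Greger and Peters [BGP26] compute exactly stable ones in polynomial time, and they report that Lin and Wang [LW26] proved Phragmén's rule to be stable up to a factor of 2.

These are the closest earlier results. Some constant ratio for our problem can also be derived from them, by electing committees of geometrically growing sizes for the uncovered sets. Our calculation along that route, which we omit, gives about 27 even with exact stability. Lemma 5.1 below is the inequality one needs for the factor 2 of [LW26], and we claim no novelty for it. Lemma 5.2 and Theorem 5.1 are what replace a multiplicative loss by an additive one. We also borrow the use of payments as certificates from [PS20, BGP26], the weight $1/t$ from the rounding kernel of [BBFT21], and the comparison of two orderings by their numbers of uncovered sets from [FLT04].

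## 2 Known and Hidden Requirements

Both earlier approaches to GenMSSC depend on the *residual* requirement of a set. Harmonic interpolation gives a set that has been hit $q$ times the score $1/(K(S)-q)$, and the same difference is the coefficient in a knapsack cover inequality. We cannot compute it: a set that has been hit a thousand times may need one more element or a thousand more. Our algorithm instead scores a set by the time since it was last hit, which is the money it holds.

To see why this helps, suppose that the optimum covers $S$ with a subset $B\subseteq S$ of size $K(S)$, while we have not yet covered $S$. Money that $S$ has spent on elements of $B$ is easily charged to the optimum, since each element collects only one unit. The danger is that purchases outside $B$ keep emptying the account of $S$.

However, if there have been $a-1$ such purchases, then at least $a$ elements of $B$ are still unbought. So the balance of $S$ may be smaller by a factor of about $a$, but it is on offer to $a$ elements of the optimum, and the two effects cancel. This count is a knapsack cover inequality, and it is needed only in the analysis.

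A balance that grows linearly from zero averages half of its final value, so the argument loses a factor of 2. We recover this factor by also averaging with a weight that decays like $1/t$. The weight is truncated near zero, at a point that depends on the position of the element in the optimal ordering.

## 3 The Purchasing Algorithm

The algorithm has an internal clock $t$, which is different from the number of elements picked. An uncovered set $S$ has *balance* $b_S(t)=t-\lambda_S$, where $\lambda_S$ is the clock value at its last payment. A covered set has balance zero.

**Algorithm 1** Ordering with hidden requirements

1. **let** $\lambda_S\leftarrow0$ for all $S\in\mathcal S$.
2. **while** some set is uncovered, repeat steps 3–6.
3. **let** $\mathcal N(e)$ be the collection of uncovered sets containing $e$, for each unpicked $e$.
4. **let** $\tau(e)\leftarrow\big(1+\sum_{S\in\mathcal N(e)}\lambda_S\big)/|\mathcal N(e)|$ whenever $\mathcal N(e)\ne\emptyset$.
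5. **pick** an element $e$ with the smallest $\tau(e)$, and set $\lambda_S\leftarrow\tau(e)$ for all $S\in\mathcal N(e)$.
6. **observe** which sets have become covered.
7. **append** the remaining elements in any order.

In step 5 we say that $e$ is *bought* at clock value $\tau(e)$, and that each set in $\mathcal N(e)$ *pays* its balance for $e$. Ties are broken arbitrarily, and several elements may be bought in succession at one clock value. Since $K(S)\le|S|$, every uncovered set contains an unpicked element, so step 5 is always possible.

**Observation 3.1.** *The payments for a bought element sum to 1. As long as $e$ is unbought, $\sum_{S\ni e}b_S(t)\le1$.*

Indeed, $\tau(e)$ is the clock value at which this sum would reach 1. The clock advances only to the smallest such value, and a purchase only lowers balances. In particular, the clock never moves backwards.

The algorithm uses $O(n\sum_S|S|)$ arithmetic operations. All clock values are at most $n$, and they have a common denominator that is a product of at most $n$ integers from $\{1,\dots,m\}$. Hence the running time is polynomial.

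## 4 A System of Prices

Let $A_1\ge\dots\ge A_m$ be the cover times produced by the algorithm, and fix $j\in\{1,\dots,m\}$. To bound $A_j$, let $T>0$ be the clock value of the $A_j$-th purchase, and *freeze* the run at clock $T$, just before this purchase. From now on, "bought" and "paid" refer only to the first $A_j-1$ purchases.

Call a set *open* if it is uncovered at the freeze. At least $j$ sets are open. Let $u_S\le T$ be the money that $S$ has earned. Thus $u_S=T$ if $S$ is open, and otherwise $u_S$ is the clock value at which $S$ was covered. The sets have spent $A_j-1$ units and hold at least one more, which gives the following.

**Fact 4.1. (Earnings)** $A_j\le\sum_S u_S$.

We will charge these earnings to the elements through two kinds of prices. For $e\in S$ and $t\in[0,T]$, define the *offer* $o_{Se}(t)$ as follows. If $e$ was bought before clock $t$, it is the amount that $S$ paid for $e$, possibly zero. Otherwise it is $b_S(t)$. We ignore the finitely many $t$ at which purchases occur. The *flat price* is
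$$\alpha_{Se}=\begin{cases}\text{the amount $S$ paid for $e$}&\text{if $e$ is bought,}\\[2pt] \frac1T\int_0^Tb_S(t)\,dt&\text{otherwise.}\end{cases}$$
For $\sigma\in(0,1]$, the *harmonic price* is
$$\beta^\sigma_{Se}=\int_0^T\frac{o_{Se}(t)}{\max(t,\sigma T)}\,dt .$$
Both prices are nonnegative, and $\beta^\sigma_{Se}$ is non-increasing in $\sigma$.

**Lemma 4.1.** *For every element $e$, we have $\sum_{S\ni e}\alpha_{Se}\le1$ and $\sum_{S\ni e}\beta^\sigma_{Se}\le1+\ln(1/\sigma)$.*

*Proof.* The first bound is immediate from Observation 3.1. The same observation gives $\sum_{S\ni e}o_{Se}(t)\le1$, and $\int_0^T dt/\max(t,\sigma T)=1+\ln(1/\sigma)$. ∎

## 5 The Analysis

We first show that every way of covering a set is expensive at its prices. Fix a set $S$ and a subset $B\subseteq S$ with $|B|\ge K(S)$, and write $u=u_S$.

Let $q$ be the number of payments that $S$ has made. We count payments of zero, but if $S$ is not open we leave out the payment that covered it. In either case $q\le K(S)-1$. These payments cut $[0,u]$ into $q+1$ intervals, some possibly of length zero. In each interval $b_S(t)$ is the distance from $t$ to the left endpoint. In particular, the $i$-th payment equals the length of the $i$-th interval.

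Call the $i$-th interval *matched* if $i\le q$ and the $i$-th payment was for an element of $B$. The other intervals, including the last one, are *unmatched*. Let $a\ge1$ be the number of unmatched intervals, and let $P$ be the total length of the matched ones. Let $B'$ consist of the elements of $B$ that received none of the $q$ payments. There are $q+1-a$ matched intervals, so
$$|B'|\ \ge\ K(S)-(q+1-a)\ \ge\ a. \tag{5.1}$$

A set pays for every one of its elements that is bought while it is uncovered. This gives the following.

**Observation 5.1.** *If $e\in B'$, then $o_{Se}(t)=b_S(t)$ for $t<u$. If $S$ is open, then no element of $B'$ is bought.*

**Lemma 5.1.** *We have $\sum_{e\in B}\alpha_{Se}\ge P$. If $S$ is open, then $\sum_{e\in B}\alpha_{Se}\ge \frac T2+\frac{P^2}{2T}$.*

*Proof.* The elements of $B\setminus B'$ contribute exactly $P$. Suppose $S$ is open, and let $d_1,\dots,d_a$ be the lengths of the unmatched intervals, so that $\sum_id_i=T-P$. By Observation 5.1, each $e\in B'$ has $\alpha_{Se}\ge\sum_id_i^2/(2T)$. By (5.1) and Cauchy–Schwarz,
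$$\sum_{e\in B}\alpha_{Se}\ \ge\ P+\frac{a\sum_id_i^2}{2T}\ \ge\ P+\frac{(T-P)^2}{2T}\ =\ \frac T2+\frac{P^2}{2T}.\qquad∎$$

The next lemma recovers the earnings of $S$ with coefficient 1, and it also applies to sets that were covered long before the freeze.

**Lemma 5.2.** *For every $\sigma\in(0,1]$, we have $\sum_{e\in B}\beta^\sigma_{Se}\ge u-\frac{\sigma T}2-P$.*

*Proof.* Let $M\subseteq[0,u]$ be the union of the matched intervals. For $t\le u$, let $X(t)$ be the length of $[0,t]\setminus M$, and let $D(t)=\sum_{e\in B}o_{Se}(t)$.

Each matched interval that ended before $t$ contributes its length to $D(t)$, through the element bought at its end. A matched interval containing $t$ contributes its elapsed length $b_S(t)$ in the same way. These contributions sum to $t-X(t)$. By (5.1) and Observation 5.1, the elements of $B'$ contribute at least $a\,b_S(t)$ more. We keep this last term only for $t\notin M$, and obtain
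$$D(t)\ \ge\ t-X(t)\mathbf 1[t\in M]+h(t),\qquad\text{where } h(t)=\big(a\,b_S(t)-X(t)\big)\mathbf 1[t\notin M]. \tag{5.2}$$

The function $h$ may be negative, but its integral over any initial segment is not. To see this, fix $x\le u$, and let $d_1,\dots,d_a$ be the lengths of the intersections of the unmatched intervals with $[0,x]$. On these intervals both $b_S$ and $X$ grow at unit rate, and $b_S$ restarts from zero in each. Therefore
$$\int_0^xh(t)\,dt=\frac a2\sum_id_i^2-\frac12\Big(\sum_id_i\Big)^2\ \ge\ 0 .$$

Now let $\kappa(t)=1/\max(t,\sigma T)$. Since $\kappa$ is non-increasing, each set $\{t\le u:\kappa(t)>y\}$ is an initial segment. Integrating over $y>0$ shows that $\int_0^uh\kappa\ge0$. Moreover $X(t)\kappa(t)\le t\kappa(t)\le1$, so $\int_MX\kappa\le P$. Finally,
$$\int_0^ut\,\kappa(t)\,dt=u-\int_0^u\max\Big(0,1-\frac t{\sigma T}\Big)dt\ \ge\ u-\frac{\sigma T}2 .$$
Since $\sum_{e\in B}\beta^\sigma_{Se}\ge\int_0^uD\kappa$, the lemma follows from (5.2) and these three bounds. ∎

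We now combine the two prices. Fix $p\ge1$, and put
$$g=g_p,\qquad \nu=\frac12\Big(g-\frac1g\Big)=\frac12+\frac1p,\qquad \pi^\sigma_{Se}=g\,\alpha_{Se}+\beta^\sigma_{Se}.$$

**Lemma 5.3.** *For every set $S$, every $B\subseteq S$ with $|B|\ge K(S)$, and every $\sigma\in(0,1]$,*
$$\sum_{e\in B}\pi^\sigma_{Se}\ \ge\ u_S-\frac{\sigma T}2+\nu T\cdot\mathbf 1[S\text{ is open}].$$

*Proof.* Add $g$ times the bound of Lemma 5.1 to that of Lemma 5.2. If $S$ is not open, use $gP-P\ge0$. If $S$ is open, use $\frac{gP^2}{2T}-P\ge-\frac T{2g}$. ∎

Fix any ordering $e_1,\dots,e_n$, with cover times $\mathrm{Cov}^*$. Let $R_s$ be the number of sets with $\mathrm{Cov}^*(S)\ge s$, so that $R_1=m$ and $R_{n+1}=0$. Define
$$\varphi_p(x)=\begin{cases}g_p+1+(1+\frac1p)\ln x&\text{if }x>1,\\0&\text{if }0\le x\le1.\end{cases}$$

**Theorem 5.1. (Sorted Cover Times)** *For every real $p\ge1$ and every $j\in\{1,\dots,m\}$,*
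$$A_j\ \le\ \sum_{s=1}^n\varphi_p\Big(\frac{(p+1)R_s}{j}\Big).$$

*Proof.* Let $z=j/(p+1)$, and let $L$ be the last position with $R_L>z$. For $s\le L$, set $\sigma_s=(z/R_s)^{1+1/p}$. These numbers lie in $(0,1)$ and are non-decreasing in $s$. Consider the total price
$$\Pi=\sum_{s\le L}\ \sum_{S\ni e_s}\pi^{\sigma_s}_{Se_s}.$$
By Lemma 4.1, $\Pi\le\sum_{s\le L}(g+1+\ln(1/\sigma_s))$, which is the right side of the theorem. It remains to show that $\Pi\ge A_j$.

Call $S$ *early* if $\mathrm{Cov}^*(S)\le L$, and *late* otherwise. There are $R_{L+1}\le z$ late sets. For an early set, let $\sigma(S)=\sigma_{\mathrm{Cov}^*(S)}$, and let $B$ consist of its first $K(S)$ elements in the ordering $e_1,\dots,e_n$. Every $e_s\in B$ has $\sigma_s\le\sigma(S)$, and hence $\pi^{\sigma_s}_{Se_s}\ge\pi^{\sigma(S)}_{Se_s}$. So Lemma 5.3 gives
$$\Pi\ \ge\sum_{S\text{ early}}\Big(u_S+\nu T\cdot\mathbf 1[S\text{ is open}]-\frac{\sigma(S)T}2\Big).$$
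At least $j$ sets are open, and each late set has $u_S\le T$. Thus, by Fact 4.1,
$$\Pi\ \ge\ A_j+T\Big(\nu j-(1+\nu)R_{L+1}-\frac12\sum_{S\text{ early}}\sigma(S)\Big). \tag{5.3}$$

Number the sets $S_1,\dots,S_m$ in non-increasing order of $\mathrm{Cov}^*$, and let $\psi(y)=\min(1,(z/y)^{1+1/p})$. If $S_i$ is early, then $R_{\mathrm{Cov}^*(S_i)}\ge i$, and so $\sigma(S_i)\le\psi(i)$. If $S_i$ is late, then $i\le z$, and so $\psi(i)=1$. Hence
$$R_{L+1}+\sum_{S\text{ early}}\sigma(S)\ \le\ \sum_{i\ge1}\psi(i)\ \le\ \int_0^\infty\psi(y)\,dy\ =\ (p+1)z .$$
Using $R_{L+1}\le z$ and $1+p/2=\nu p$, we get
$$(1+\nu)R_{L+1}+\frac12\sum_{S\text{ early}}\sigma(S)\ \le\ \Big(\nu+\frac12\Big)z+\frac{p+1}2z\ =\ \nu(p+1)z\ =\ \nu j .$$
So the bracket in (5.3) is nonnegative. ∎

The parameter $p$ appears only in the prices. Theorem 5.1 therefore holds for the same run of the algorithm with every $p$.

*Proof of Theorem 1.2(a).* For $y>0$, let $C(y)$ be the number of positions $s$ with $R_s>y$. For $i-1<y<i\le m$ this is the $i$-th largest entry of $\mathrm{Cov}^*$, and it is zero for $y\ge m$. Thus the norm of $C$ in $L^p(0,\infty)$ equals $\|\mathrm{Cov}^*\|_p$. We also have
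$$\sum_{s:R_s>z}\ln\frac{R_s}z=\int_1^\infty C(xz)\,\frac{dx}x .$$
Theorem 5.1 therefore says that $A_j\le F(j/(p+1))$, where
$$F(z)=(g_p+1)\,C(z)+\Big(1+\frac1p\Big)\int_1^\infty C(xz)\,\frac{dx}x .$$
Since $F$ is non-increasing, $\sum_jA_j^p\le(p+1)\int_0^\infty F(z)^p\,dz$. The function $z\mapsto C(xz)$ has norm $x^{-1/p}\|C\|_p$, so Minkowski's integral inequality gives
$$\|F\|_p\le\Big(g_p+1+\Big(1+\frac1p\Big)\int_1^\infty x^{-1-1/p}\,dx\Big)\|C\|_p=(g_p+p+2)\,\|C\|_p .$$
The ratio is thus at most $(p+1)^{1/p}(g_p+p+2)=\rho_p$.

Both $(p+1)^{1/p}$ and $g_p$ decrease with $p$, and their limits are $1$ and $(1+\sqrt5)/2$. At $p=1$ we have $g_1=(3+\sqrt{13})/2$, so $\rho_1=9+\sqrt{13}$ and $\rho_1-\delta_1=5+\sqrt{13}<8.61$. This also proves Theorem 1.1. ∎

*Proof of Theorem 1.2(b).* We use Ky Fan's dominance principle [Bha97, Chapter IV]. Let $x$ and $y$ be nonnegative vectors such that, for every $k$, the $k$ largest entries of $x$ have sum at most that of the $k$ largest entries of $y$. Then $\|x\|\le\|y\|$ in every symmetric norm.

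The $k$ largest entries of $\mathrm{Cov}^*$ sum to $\sum_s\min(k,R_s)$. By Theorem 5.1,
$$A_1+\dots+A_k\le\sum_s\ \sum_{j\le k}\varphi_p\big((p+1)R_s/j\big).$$
Take $p=\max(1,\frac14\ln m)$, and note that $g_p=1+2/p+1/g_p\le2+2/p$. Since $\varphi_p$ is non-decreasing, the inner sum is at most
$$k\,\varphi_p\big((p+1)m\big)\le k\,(\ln m+\ln\ln m+O(1)).$$
It is also at most
$$\int_0^\infty\varphi_p\Big(\frac{(p+1)R_s}y\Big)dy=(p+1)\Big(g_p+2+\frac1p\Big)R_s\le(4p+10)R_s\le(\ln m+14)R_s .$$
Hence the inner sum is at most $(\ln m+\ln\ln m+O(1))\min(k,R_s)$, as required. ∎

## 6 Two Examples

### 6.1 A Bad Example for Every Counting Rule

One might hope to replace the clock by a count of hits. A *counting rule* is given by a positive function $f$. It scores an uncovered set that has been hit $q$ times by $f(K(S),|S|,q)$, and it picks an element whose uncovered sets have the largest total score. Harmonic interpolation is the rule $f=1/(K-q)$. By combining the two examples of [BGK10], we extend their lower bound to all counting rules.

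**Proposition 6.1.** *For even $r$, every counting rule has ratio $\Omega(\sqrt{\log r})$ for the sum objective on some instance whose sets all have size $r$. If $f$ does not depend on $K$, the ratio is $\Omega(\sqrt r)$.*

*Proof.* Choose $0\le q<K\le r$ to minimize $\eta=(K-q)f(K,r,q)$. Put $k=K-q$ and $L=\lfloor H_{r/2}\rfloor$, where $H_i$ is the $i$-th harmonic number.

The universe is the disjoint union of a *center* with $q$ elements, $r$ *petals* with $r-q$ elements each, and $k\lceil\sqrt L\rceil$ *blocks* with $r$ elements each. For each petal, take $kL$ copies of its union with the center, all with requirement $K$. For each block, take $r$ copies of the block, with requirements $1,\dots,r$.

Consider the first step at which the rule picks a petal element. Up to this step, an unpicked center element scores $r$ times as much as a petal element. So the center is exhausted, and the petal element has score $kL\cdot\eta/k=L\eta$. A block from which only $q'<r/2$ elements have been picked would offer an element of score at least $\sum_{K'=q'+1}^r\eta/(K'-q')>L\eta$. Hence half of every block has already been picked.

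Write $z=rk$. None of the $zL$ petal sets is covered in the first $z\sqrt L/2$ steps, so the rule pays at least $z^2L^{3/2}/2$. In comparison, pick the center, then $k$ elements of each petal, and then the blocks. This costs at most
$$zL\cdot2z+z\lceil\sqrt L\rceil\cdot\big(2z+z\lceil\sqrt L\rceil\big)\le10z^2L .$$
The ratio is therefore at least $\sqrt L/20$.

If $f$ does not depend on $K$, then $k=1$ and every score is at least $\eta$. A block with $q'<r/2$ then offers a score above $\eta r/2$, so the same argument applies with $L=r/2$. ∎

### 6.2 A Bad Example for Algorithms without Feedback

The observations in step 6 cannot be dispensed with, even by a randomized algorithm. Take $m$ disjoint sets, each of size $m^2$. In any ordering, the $i$-th set to be exhausted has its last element at position $im^2$ or later. So for any distribution over orderings, the last element of some set has expected position at least $m^2(m+1)/2$.

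Give this set requirement $m^2$, and give all other sets requirement 1. Covering the other sets first costs at most $2m^2$ in total. Thus every algorithm that sees neither the requirements nor the feedback has ratio at least $(m+1)/4$.

## 7 Closing Remarks

Theorems 1.1 and 1.2(a) also hold for the objective $(\sum_Sw_S\mathrm{Cov}(S)^p)^{1/p}$ with known positive rational weights. Let $S$ earn at rate $w_S$. Up to a rescaling of the clock, this simulates Algorithm 1 on an instance in which the number of copies of $S$ is proportional to $w_S$.

We have not determined the best ratio exactly. For the sum objective and polynomial time algorithms it lies between 4 (unless P=NP) and $9+\sqrt{13}$, and we do not claim that our analysis of Algorithm 1 is tight. It remains open whether hiding the requirements raises the threshold $\delta_p$ at all.

## References

- [AGY09] Y. Azar, I. Gamzu, and X. Yin. Multiple intents re-ranking. In *STOC*, 2009.
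- [BBFT21] N. Bansal, J. Batra, M. Farhadi, and P. Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. In *SODA*, 2021. Theorem numbering as in arXiv:2007.09172.
- [BFJL17] M. Brill, R. Freeman, S. Janson, and M. Lackner. Phragmén's voting methods and justified representation. In *AAAI*, 2017.
- [BGK10] N. Bansal, A. Gupta, and R. Krishnaswamy. A constant factor approximation algorithm for generalized min-sum set cover. In *SODA*, 2010.
- [BGP26] P. Becker, M. Greger, and D. Peters. Existence of the core in approval-based committee elections. arXiv:2609.11912.
- [Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.
- [BZ26] A. Bhangale and Y. Zhang. A 4.509-approximation algorithm for generalized min sum set cover. In *ICALP*, 2026.
- [Dob82] G. Dobson. Worst-case analysis of greedy heuristics for integer programming with nonnegative data. *Math. Oper. Res.*, 7(4), 1982.
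- [DS14] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014.
- [EP05] J. Edmonds and K. Pruhs. A maiden analysis of longest wait first. *ACM Trans. Algorithms*, 1(1), 2005.
- [FKK+20] D. Fotakis, L. Kavouras, G. Koumoutsos, S. Skoulakis, and M. Vardas. The online min-sum set cover problem. In *ICALP*, 2020.
- [FLT04] U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4), 2004.
- [GGKS19] N. Garg, A. Gupta, A. Kumar, and S. Singla. Non-clairvoyant precedence constrained scheduling. In *ICALP*, 2019.
- [GGKT08] D. Golovin, A. Gupta, A. Kumar, and K. Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. In *FSTTCS*, 2008.
- [GSV25] D. Gao, Y. Sun, and J. Vondrák. Computation of approximately stable committees in approval-based elections. arXiv:2508.00130.
- [IKM18] S. Im, J. Kulkarni, and K. Munagala. Competitive algorithms from competitive equilibria: non-clairvoyant scheduling under polyhedral constraints. *J. ACM*, 65(1), 2018.
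- [ISZ14] S. Im, M. Sviridenko, and R. van der Zwaan. Preemptive and non-preemptive generalized min sum set cover. *Math. Program.*, 145, 2014.
- [JLZ26] S. Jäger, A. Lindermayr, and B. Zondervan. Single-machine guarantees on unrelated machines and beyond: proportional fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545.
- [JMW20] Z. Jiang, K. Munagala, and K. Wang. Approximately stable committee selection. In *STOC*, 2020.
- [LW26] Lin and C. Wang, 2026. Cited as reported in Section 1 of [BGP26].
- [MPT94] R. Motwani, S. Phillips, and E. Torng. Nonclairvoyant scheduling. *Theoret. Comput. Sci.*, 130(1), 1994.
- [NKN20] F. Navidi, P. Kambadur, and V. Nagarajan. Adaptive submodular ranking and routing. *Oper. Res.*, 68(3), 2020.
- [PS20] D. Peters and P. Skowron. Proportionality and the limits of welfarism. In *EC*, 2020.
- [SW11] M. Skutella and D. P. Williamson. A note on the generalized min-sum set cover problem. *Oper. Res. Lett.*, 39(6), 2011.
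- [SXZ27] X. Sheng, C. Xu, and R. Zhang. A tight 4-approximation for generalized min-sum set cover via bidirectional kernel rounding. arXiv:2612.46663.
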